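\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1 | #2 \rangle}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bR}{\mathbf R}
\newcommand{\act}{\mathcal A}
\newcommand{\supp}{\mathcal S}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Backward Regression via a Single Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

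\begin{document}
\maketitle

\begin{abstract}
Backward Regression builds a sparse linear model by repeatedly discarding the least useful feature. Ament and Gomes showed that it finds the true support whenever the noise norm is below $\sigma/\sqrt{2(2-\sigma^2)}$ times the smallest non-zero coefficient magnitude, where $\sigma$ is the least singular value of the column-normalized matrix. We give a short proof that needs no auxiliary lemmas. It uses Pythagoras' theorem, the Cauchy--Schwarz inequality, and the inequality $\|\bPhi\bz\|\ge\sigma\|\bz\|$ for one explicit vector $\bz$. The proof also raises the constant to $\sigma\sqrt{1+\sigma}/2$, which we show to be optimal for every $\sigma$.
\end{abstract}

\section{Introduction}

Many tasks in statistics and signal processing ask which few columns of a matrix explain an observation. In the standard model,
\begin{equation}
\label{eq:model}
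\by=\bPhi\bx+\beps,
\end{equation}
the matrix $\bPhi\in\R^{n\times m}$ has columns $\bphi_1,\dots,\bphi_m$, called features, the vector $\bx$ has an unknown support $\supp$ of size $k\ge1$, and $\beps$ is an arbitrary perturbation.

Stepwise Regression searches for $\supp$ by changing an active set $\act$ one index at a time. Let $\br_\act$ be the residual of the least-squares fit of $\by$ by the features in $\act$. Forward Regression starts from the empty set, Backward Regression starts from $\{1,\dots,m\}$, and they respectively insert and remove an index in
\begin{equation}
\label{eq:rules}
\arg\min_{i\notin\act}\|\br_{\act\cup i}\|
\qquad\text{and}\qquad
\arg\min_{i\in\act}\|\br_{\act\setminus i}\|.
\end{equation}
The main optimality result of \citet[Thm.~4.6]{ag21b} concerns linearly independent, normalized features. With $\sigma=\sigma_{\min}(\bPhi)$, it states that the backward algorithm arrives at $\supp$ after $m-k$ removals if
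\begin{equation}
\label{eq:ag}
\|\beps\|<\frac{\sigma}{\sqrt{2(2-\sigma^2)}}\,\min_{i\in\supp}|x_i|.
\end{equation}

\paragraph{Contributions}
We prove this theorem from first principles and with a larger constant. The statement is Theorem~\ref{thm:main}, and the whole proof is in Section~\ref{sec:proof}. Its one new step is a choice of test vector for which the definition of $\sigma$ gives the required estimate after a single cancellation. Section~\ref{sec:stepwise} also records that the new constant is optimal, recovers the two consequences that Ament and Gomes draw from their theorem, and restates their deterministic forward guarantee, for which we give a short proof as well. These additions are proved in the appendix, and the main proof uses none of them.

\section{Relevant Work}

We restrict attention to work that bears directly on our statements or proofs. Inner products are written $\ip{\cdot}{\cdot}$, and all norms are Euclidean.

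\paragraph{Backward Regression}
\citet{cb00} proved that the backward algorithm succeeds under sufficiently small perturbations. They regard the bisectors of pairs of subspaces as decision boundaries that the noise must not cross. Our pairwise comparison follows this idea. Their threshold is a minimum over exponentially many active sets. \citet{ag21a} obtained the explicit constant $\sigma/2$, and \citet{ag21b} improved it to \eqref{eq:ag}. We know of no later proof or improvement of \eqref{eq:ag}. The original proof is not part of the main text of that paper and was not available to us, so we do not offer a line-by-line comparison with it.

\paragraph{Matching Pursuit and Forward Regression}
Orthogonal Matching Pursuit (OMP) inserts an index that maximizes $|\ip{\bphi_i}{\br_\act}|$. \citet{tropp04} analyzed it by means of the Babel function, and \citet{cw11} treated noisy data. Forward Regression applies the same rule to features that have been projected and renormalized \citep{rl02,sgid13}, a description that \citet{hds16} used to obtain coherence conditions for both algorithms under noise. The identity behind it is our \eqref{eq:pyth}, and it also appears in \citet[Lemma~3.5]{ag21b}.

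\section{Stepwise Regression}
\label{sec:stepwise}

We first fix two definitions and then state the guarantees.

\subsection{Theoretical Preliminaries}

For a matrix with independent columns, $\sigma=\sigma_{\min}(\bPhi)>0$ is the largest number such that
\begin{equation}
\label{eq:sigma}
\|\bPhi\bz\|\ge\sigma\|\bz\|\qquad\text{for all }\bz\in\R^m.
\end{equation}
If the columns have norm at most one, then $\sigma\le1$. The next notion is needed only for the results that allow dependent columns.

\begin{defi}[Babel function, \citealp{tropp04}]
For a matrix with unit columns and $s<m$, let $\mu_1(s)$ be the largest value of $\sum_{j\in\mathcal I}|\ip{\bphi_i}{\bphi_j}|$ over all sets $\mathcal I$ of size $s$ and all $i\notin\mathcal I$.
\end{defi}

\subsection{Backward Regression}

The following is our main result.

\begin{thm}
\label{thm:main}
In the model \eqref{eq:model}, let the columns of $\bPhi$ be linearly independent and of norm at most one, and let $\sigma=\sigma_{\min}(\bPhi)$. If
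\begin{equation}
\label{eq:main}
\|\beps\|<\frac{\sigma\sqrt{1+\sigma}}{2}\,\min_{i\in\supp}|x_i|,
\end{equation}
then the active set of Backward Regression after $m-k$ removals is $\supp$, however ties are broken.
\end{thm}

Theorem~\ref{thm:main} contains the theorem of Ament and Gomes, because the squared ratio of the constants in \eqref{eq:main} and \eqref{eq:ag} is
\[
\frac{(1+\sigma)(2-\sigma^2)}{2}=1+\frac{\sigma(1-\sigma)(2+\sigma)}{2}\ge1.
\]
The gain is strict for $\sigma<1$, and no further gain is possible in terms of $\sigma$ alone.

\begin{thm}
\label{thm:sharp}
Let $0<\sigma\le1$ and $c>\sigma\sqrt{1+\sigma}/2$. There is an instance of \eqref{eq:model} with unit columns, $\sigma_{\min}(\bPhi)=\sigma$ and $\|\beps\|<c\min_{i\in\supp}|x_i|$ on which Backward Regression fails to recover $\supp$.
\end{thm}

\paragraph{Normalization}
Ament and Gomes introduce unit columns for their forward results and do not repeat the convention in their Theorem~4.6, but \eqref{eq:ag} depends on it. For $\bPhi=\frac43\mathbf I_2$, $\bx=(1,0)$ and $\by=(0,1)$, condition \eqref{eq:ag} reads $5/3<2$, yet the wrong feature is kept. Arbitrary column norms are handled by rescaling. If $L$ is the largest one, Theorem~\ref{thm:main} for $\bPhi/L$ and $L\bx$ gives the constant $\frac{\sigma}{2}\sqrt{1+\sigma/L}$. This contains the constant $\sigma/2$ that \citet{ag21a} obtained for Backward Regression without normalization.

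\medskip
Two consequences follow as in \citet[Cor.~4.7 and Thm.~4.8]{ag21b}. The first applies to underdetermined systems once some other method has found a superset of the support.

\begin{cor}
\label{cor:superset}
Let $\bPhi$ have unit columns, and let $\act\supseteq\supp$ have size $s<m$ with $\mu_1(s)<1$. Started from $\act$, Backward Regression reaches $\supp$ after $s-k$ removals if
\[
\|\beps\|<\sqrt{\frac{1-\mu_1(s)}{2(1+\mu_1(s))}}\,\min_{i\in\supp}|x_i|.
\]
\end{cor}

The second concerns subset selection for an arbitrary target $\by$.

\begin{cor}
\label{cor:subset}
Let $\bPhi$ be as in Theorem~\ref{thm:main}, and let $\bx\ne0$ minimize $\|\by-\bPhi\bx\|$ over vectors with at most $k$ non-zero entries. If $\beps=\by-\bPhi\bx$ and the support $\supp$ of $\bx$ satisfy \eqref{eq:main}, then $\bx$ is the least-squares solution on the $k$ features that Backward Regression retains.
\end{cor}

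\subsection{Forward Regression}

Comparing one relevant with one irrelevant projected feature also gives a short proof of the companion result for the forward algorithms.

\begin{thm}[{\citealp[Thm.~4.4]{ag21b}}]
\label{thm:forward}
Let $\bPhi$ have unit columns and let $k<m$. The first $k$ indices chosen by OMP, or by Forward Regression, form $\supp$ if
\[
\|\beps\|<\frac{1-2\mu_1(k)}{\sqrt{2(1+\mu_1(k))}}\,\min_{i\in\supp}|x_i|.
\]
The same holds in the case of equality if ties are broken in favor of $\supp$.
\end{thm}

The original statement allows equality without mentioning ties. Some convention is needed there, as $\bPhi=\mathbf I_2$, $\bx=(1,0)$ and $\by=(\frac12,\frac12)$ show. We do not address the probabilistic guarantee of that paper.

\section{Proof of the Backward Guarantee}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\act\supsetneq\supp$, $i\in\supp$ and $j\in\act\setminus\supp$. We show that $\|\br_{\act\setminus j}\|<\|\br_{\act\setminus i}\|$. By induction, each of the $m-k$ steps then removes an index outside $\supp$.

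Let $\bR$ be the orthogonal projector onto the orthogonal complement of the features in $\act\setminus\{i,j\}$. By independence, we can write
\[
\bR\bphi_i=a\,\bp,\qquad \bR\bphi_j=b\,\bq
\]
with unit vectors $\bp,\bq$ and non-zero scalars $a,b$, where $|b|\le\|\bphi_j\|\le1$. Choose the signs of $\bp$ and $\bq$ so that $ax_i>0$ and $\ip{\bq}{\by}\ge0$. By Pythagoras' theorem,
\begin{equation}
\label{eq:pyth}
\|\br_{\act\setminus j}\|^2=\|\bR\by\|^2-\ip{\bp}{\by}^2,
\qquad
\|\br_{\act\setminus i}\|^2=\|\bR\by\|^2-\ip{\bq}{\by}^2.
\end{equation}
So it suffices to show that $\ip{\bw}{\by}>0$ for $\bw=\bp-\bq$. We have $\bR\bw=\bw$, $\bR\bPhi\bx=ax_i\bp$ and $2\ip{\bw}{\bp}=\|\bw\|^2$. Hence, by Cauchy--Schwarz,
\begin{equation}
\label{eq:margin}
\ip{\bw}{\by}
=\tfrac12ax_i\|\bw\|^2+\ip{\bw}{\beps}
\ge\|\bw\|\left(\tfrac12|a|\,\|\bw\|\,|x_i|-\|\beps\|\right).
\end{equation}

Since $\bR$ changes a vector only by a combination of features other than $\bphi_i$ and $\bphi_j$, the vector $\sigma\bp+\bw=(1+\sigma)\bp-\bq$ equals $\bPhi\bz$ for some $\bz$ with $z_i=(1+\sigma)/a$ and $z_j=-1/b$. Thus \eqref{eq:sigma} gives
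\begin{equation}
\label{eq:test}
\sigma^2+(1+\sigma)\|\bw\|^2
=\|\sigma\bp+\bw\|^2
\ge\sigma^2(z_j^2+z_i^2)
\ge\sigma^2+\frac{\sigma^2(1+\sigma)^2}{a^2}.
\end{equation}
Subtracting $\sigma^2$ leaves $|a|\,\|\bw\|\ge\sigma\sqrt{1+\sigma}$. By \eqref{eq:main}, the right side of \eqref{eq:margin} is therefore positive.
\end{proof}

\paragraph{What the Test Vector Replaces}
Let $\rho=\ip{\bp}{\bq}$, and let $d=|a|\sqrt{1-\rho^2}$ be the distance from $\bphi_i$ to the span of the other active features. The quantity to be bounded in \eqref{eq:margin} is
\[
\tfrac12|a|\,\|\bw\|=\frac{d}{\sqrt{2(1+\rho)}}.
\]
The constant in \eqref{eq:ag} is what results from two separate estimates, $d\ge\sigma$ for a length and $\rho\le1-\sigma^2$ for a correlation after projection. Line \eqref{eq:test} bounds the quotient directly and needs neither. As it applies \eqref{eq:sigma} to $\bPhi$ itself, no submatrix spectra, inverse Gram matrices or Schur complements arise.

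\section{Conclusion}

A decision of Backward Regression between two features reduces to a comparison of two unit vectors, and one test vector shows how much noise that comparison withstands. This proves the guarantee of Ament and Gomes in a few lines and determines the best constant that depends only on the least singular value.

\appendix
\section{Proofs of the Remaining Results}

\subsection{Optimality of the Constant}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $N\ge1$ and $m=N+2$, and define $\alpha,\beta>0$ by $\alpha^2=\sigma/(2+2\sigma)$ and $\beta^2=1-\alpha^2$. Take the unit columns
\[
\bphi_l=\bigl(\sigma\mathbf e_l,\ \sqrt{1-\sigma^2}\,\bv_l\bigr)\in\R^m\times\R^2,
\]
where $\bv_1=(\alpha,\beta)$, $\bv_2=(1,0)$ and $\bv_l=(0,1)$ for $l\ge3$. Their Gram matrix is $\sigma^2\mathbf I$ plus a positive semidefinite matrix of rank at most $2<m$, so $\sigma_{\min}(\bPhi)=\sigma$. Let $x_2=0$ and $x_l=1$ for $l\ne2$.

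Use the notation of Section~\ref{sec:proof} with $\act=\{1,\dots,m\}$, $i=1$ and $j=2$, now choosing the signs so that $a,b>0$. The feature $\bphi_2$ is orthogonal to $\bphi_3,\dots,\bphi_m$, so $\bq=\bphi_2$. By symmetry, the projection of $\bphi_1$ onto the span of these $N$ features is a multiple of their sum. Therefore, as $N\to\infty$,
\[
a^2=1-\frac{N^2(1-\sigma^2)^2\beta^2}{N\sigma^2+N^2(1-\sigma^2)}
\ \longrightarrow\ 1-(1-\sigma^2)\beta^2
=\frac{\sigma(1+\sigma)}2=(1+\sigma)^2\alpha^2.
\]
It follows that $\ip{\bp}{\bq}=(1-\sigma^2)\alpha/a\to1-\sigma$, so $\|\bw\|^2\to2\sigma$ and $a\|\bw\|\to\sigma\sqrt{1+\sigma}$.

For large $N$, we can thus pick $t>a/2$ with $t\|\bw\|<c$. Put $\beps=-t\bw$. Since $\bp+\bq$ is orthogonal to $\bw$,
\[
\ip{\bp}{\by}^2-\ip{\bq}{\by}^2
=\ip{\bp+\bq}{\by}\,\ip{\bw}{\by}
=a\bigl(1+\ip{\bp}{\bq}\bigr)\left(\frac a2-t\right)\|\bw\|^2<0.
\]
By \eqref{eq:pyth}, removing index $1$ leaves a strictly smaller residual than removing index $2$. As $2$ is the only index outside $\supp$, the first step removes an element of $\supp$.
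\end{proof}

\subsection{The Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:superset}]
The Gram matrix of the submatrix $\bPhi_\act$ has unit diagonal and absolute off-diagonal row sums at most $\mu_1(s)$. Gershgorin's theorem gives $\sigma_{\min}(\bPhi_\act)^2\ge1-\mu_1(s)>0$. The constant in \eqref{eq:ag} increases with $\sigma$, so the hypothesis implies \eqref{eq:ag}, and hence \eqref{eq:main}, for $\bPhi_\act$. Apply Theorem~\ref{thm:main} to this submatrix.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subset}]
By Theorem~\ref{thm:main}, the active sets decrease to $\supp$, so the one of size $k$ contains $\supp$. The vector $\bx$ is supported on this set and optimal among all vectors with at most $k$ non-zero entries. It therefore solves the least-squares problem on this set, whose solution is unique by independence.
\end{proof}

\subsection{The Forward Guarantee}

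We use the classical fact that Gaussian elimination preserves diagonal dominance \citep[see][]{cm79}, and prove it in the form needed.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Write $\mu=\mu_1(k)$, which is at most $1/2$ by hypothesis. Let $\act\subsetneq\supp$ and $j\notin\supp$, and let $i$ maximize $|x_i|$ over $\supp\setminus\act$. Let $\bR$ project onto the orthogonal complement of the active features, and put $M_{lt}=\ip{\bR\bphi_l}{\bR\bphi_t}$ for $l,t\in(\supp\setminus\act)\cup j$.

The matrix $M$ arises from the Gram matrix of $\bPhi_{\supp\cup j}$ by Gaussian elimination of the indices in $\act$. Initially, every row satisfies
\begin{equation}
\label{eq:dominance}
M_{ll}-\sum_{t\ne l}|M_{lt}|\ge1-\mu.
\end{equation}
Eliminating an index $s$ deletes the entry $M_{ls}$ from row $l$ and changes the other entries of that row by a total of at most $|M_{ls}|\sum_{t\ne s}|M_{st}|/M_{ss}\le|M_{ls}|$. Thus \eqref{eq:dominance} persists. Since $M_{ll}\le1$, it also gives $\sum_{t\ne l}|M_{lt}|\le\mu M_{ll}$.

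Both algorithms maximize $|\ip{\bu_l}{\by}|$ with $\bu_l=c_l\bR\bphi_l$. Here $c_l=1$ for OMP and, by Pythagoras' theorem, $c_l=M_{ll}^{-1/2}$ for Forward Regression. In both cases $1\le c_l\le M_{ll}^{-1/2}$, so $\|\bu_l\|\le1$ and
\[
|\ip{\bu_i}{\bPhi\bx}|\ge(1-\mu)|x_i|,\qquad
|\ip{\bu_j}{\bPhi\bx}|\le\mu|x_i|,\qquad
|\ip{\bu_i}{\bu_j}|\le\mu.
\]
The last bound gives $|\ip{\bu_i}{\beps}|+|\ip{\bu_j}{\beps}|=\max_\pm|\ip{\bu_i\pm\bu_j}{\beps}|\le\sqrt{2(1+\mu)}\,\|\beps\|$. Hence
\[
|\ip{\bu_i}{\by}|-|\ip{\bu_j}{\by}|\ge(1-2\mu)|x_i|-\sqrt{2(1+\mu)}\,\|\beps\|.
\]
The right side is positive under the strict hypothesis and non-negative in the case of equality. By induction, each of the first $k$ steps selects a new element of $\supp$.
\end{proof}

\end{document}
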